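# Minimax learning rates of Laplacian regularized least squares on unknown foliations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far unlabeled data improve the learning rate when the inputs line up, at a fine scale, along the leaves of an unknown smooth foliation, as on a tightly wound Swiss roll. We find the minimax exponent jointly in the numbers of labeled and unlabeled examples. There are three regimes. In the middle one, the close pairs in the sample multiply the effective number of labels by an explicit power of their number. Laplacian regularized least squares attains the minimax exponent in all three regimes for curves and surfaces, and it does so in every dimension after a fixed number of refits. We also construct distributions, independent of the sample size, on which the unmodified algorithm converges at a rate that no supervised learner can match.

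**Keywords** semi-supervised learning, graph Laplacian, minimax rate, sampling inequality, moment matching

**MSC(2020)** 62G08, 62C20, 68T05

## 1 Introduction

Semi-supervised learning rests on the hope that cheap unlabeled inputs can stand in for expensive labels. A standard method is Laplacian regularized least squares (LapRLS) [2], which adds to kernel ridge regression a penalty on the variation of the predictor between nearby inputs. Three questions about it are basic. Does the penalty improve the learning rate? How does the improvement depend on the numbers $l$ and $u$ of labeled and unlabeled examples? Could another algorithm make better use of the same data?

Cao and Chen [7] bounded the generalization error of LapRLS in terms of $l$ and $u$. In their bound the unlabeled data affect only a lower order term, and they left the improvement of the rate open. There are known obstacles. On a fixed smooth manifold, supervised methods already adapt to the intrinsic dimension [3, 16], and for classes of finite pseudo-dimension the gain is essentially a constant factor [17]. Separations between supervised and semi-supervised learning are given in [1, 9, 11, 20, 23], mostly for procedures designed for the purpose. Minimax optimality is known for geodesic nearest neighbors with enough unlabeled data [18], and for fully labeled Laplacian smoothing in low dimension [12]. Upper bounds for related Laplacian methods appear in [6, 21]. Closest to our rates are recent results on physics-informed regression [5, 8, 10], where the penalized differential operator is known. Here it is unknown and is seen only through the unlabeled sample.

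We answer the three questions in the following model. The inputs fill a $D$-dimensional space at coarse scales, while close pairs lie along unknown leaves of dimension $d$ and codimension $k=D-d$. The regression function has Sobolev smoothness $m$ and small graph energy. Let $q$ be the order of the probability that two inputs form such a close pair, so that the sample contains about $N=q(l+u)^2$ of them. When $q$ and the energy are small, we prove that the minimax risk is

$$\max\Big\{l^{-\frac{2m}{2m+k}},\ \min\Big\{l^{-\frac{2m}{2m+D}},\ \big(l\,N^{d(m-1)/D}\big)^{-\frac{2m}{2m+dm+k}}\Big\}\Big\}\tag{1.1}$$

up to a factor $l^{o(1)}$ (Theorem 6.5). LapRLS attains (1.1) when $d+k/m<4$, and a refitted version attains it in general. Thus unlabeled data are useless until $N\approx l^{D/(2m+D)}$. They then act as a multiplier of the labels, until the dimension of the problem has dropped from $D$ to $k$. This differs from the model of [25], whose flat leaves can be learned from labels alone. Theorem 7.1 gives a polynomial separation for fixed distributions as well.

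The upper bound rests on a sampling inequality in the spirit of [19], which does not require the graph to be connected. The main difficulty is the lower bound. One might expect to beat (1.1) by averaging the exact tangent directions revealed by many random pairs. We show that this fails, because the unknown intensity of the pairs can be chosen to cancel the information in the directions. The argument extends moment matching, as used in [26], to locally dependent random fields. An unknown design density is also known to obstruct the estimation of certain integrals [15].

## 2 The algorithm

Let $X=\mathbb T^d\times\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$, $d,k\geq1$ and $D=d+k$. Points are written $x=(s,t)$. Fix an integer $m>D/2+2$. Let $K$ be the Mercer kernel whose space $\mathcal H_K$ is $H^m(X)$, with norm

$$\|f\|_K^2=\sum_{\xi\in\mathbb Z^D}(1+|\xi|^2)^m|c_\xi(f)|^2,$$

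where $c_\xi(f)$ are the Fourier coefficients. This space embeds in $C^2(X)$.

Let $\rho$ be a distribution on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. We observe $(x_i,y_i)_{i\le l}$ from $\rho$ and $(x_i)_{l<i\le n}$ from $\rho_X$, all independent, where $n=l+u$. Let $L$ be the unnormalized graph Laplacian with weights $W(x,x')=\exp(-|x-x'|^2/2\sigma^2)$. With $\hat f=(f(x_i))_{i\le n}$, the LapRLS estimator is

$$f_z=\arg\min_{f\in\mathcal H_K}\ \frac1l\sum_{i=1}^l(f(x_i)-y_i)^2+\frac{\lambda_1}{n^2}\hat f^{\mathrm T}L\hat f+\lambda_2\|f\|_K^2,\tag{2.1}$$

where $\hat f^{\mathrm T}L\hat f=\frac12\sum_{i,j}W(x_i,x_j)(f(x_i)-f(x_j))^2$.

Put $f_z^{(1)}=f_z$. The *refitted* estimator $f_z^{(\nu+1)}$ is the solution of (2.1) with $y_i$ replaced by $f_z^{(\nu)}(x_i)$. We fix an integer $\nu$ with

$$4\nu>d_*:=d+k/m.\tag{2.2}$$

Since $k/m<2$, the choice $\nu=1$ is allowed whenever $d\le2$. It is also allowed for $d=3$ and $k<m$.

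## 3 Problem setting

We write $\|\cdot\|_2$ for the norm of $L^2(\rho_X)$, $\|\cdot\|_0$ for the Lebesgue $L^2$ norm, and $|Q|$ for volume. Fix a constant $A$, sufficiently large in terms of $D$. The constants $c$, $C$ and those in $\lesssim$ depend only on $d,k,m,\nu,A$, and on $\eta$ where it occurs. Throughout, $l$ is sufficiently large, and $o(1)$ refers to $l\to\infty$.

A *foliation* is a map $\Phi:X\to\mathbb T^k$ of the form $\Phi(x)=t+g(x)$, where $g\in C^m(X,\mathbb R^k)$ and all partial derivatives of its components up to order $m$ are bounded by $1/(2D)$. Its level sets are the *leaves*. The map $\Psi(x)=(s,\Phi(x))$ is a diffeomorphism, and $\Psi$ and $\Psi^{-1}$ have bounded derivatives up to order $m$. Hence $f$ and $\tilde f=f\circ\Psi^{-1}$ have comparable Sobolev norms up to that order. The gradient of $f$ along the leaves is represented by $\nabla_s\tilde f$.

**Definition 3.1.** For $0<\sigma\le\epsilon<1$ and $0<q\le1$, the class $\mathcal P(\sigma,q,\epsilon)$ consists of all $\rho$ with the following properties. Here $Q$ is any cube with side in $[\epsilon^2,1]$.

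(A1) $|Q|/A\le\rho_X(Q)\le A|Q|$.

(A2) Every ball of radius $\sigma$ has $\rho_X$-mass at most $\epsilon\sqrt q$. There is a foliation $\Phi$ such that, for all $Q$ and all unit vectors $v\in\mathbb R^d$, two independent inputs satisfy

$$\mathrm{Prob}\big\{x\in Q,\ |x-x'|\le\sigma,\ |\Phi(x)-\Phi(x')|\le\epsilon\sigma,\ |v\cdot(s-s')|\geq\sigma/A\big\}\geq q|Q|/A.\tag{3.1}$$

(A3) $\|f_\rho\|_K\le1$ and $\frac12\iint W(x,x')(f_\rho(x)-f_\rho(x'))^2\,d\rho_X\,d\rho_X\le q\sigma^2\epsilon^2$.

Condition (A3) bounds the population versions of the two penalties in (2.1). Condition (A2) says that close pairs explore every direction of the leaves.

**Example 3.2.** Let $k=1$, let $\epsilon$ be small, and let $M\geq\epsilon^{-3}$ be an integer. The set $\{M\Phi(x)=s_1\bmod1\}$ is a connected hypersurface with $M$ turns, a deformed Swiss roll. Let $\rho_X$ be its normalized surface measure, and take $\sigma\le\epsilon/M$ and $q=\sigma^d/M$. A ball of radius $\sigma$ centered on the roll meets one sheet and has mass of order $q$. Different sheets are at least $c\sigma/\epsilon$ apart. So (A1) and (A2) hold, and (A3) holds for every $f_\rho$ in the unit ball whose gradient along the roll is at most $c\epsilon$.

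Our object is the minimax risk

$$\mathcal R(l,u)=\inf_{\check f}\ \sup_{\rho\in\mathcal P(\sigma,q,\epsilon)}E\|\check f-f_\rho\|_2^2 .$$

The infimum is over all estimators, which may depend on $\sigma,q,\epsilon$. In Sections 5 and 6 we assume $l^{-1/2}\le\epsilon\le l^{-1/4}$.

Put $\beta_0=l^{-(m-1)/(2m+D)}$ and note that $\beta_0^2=o(l^{-1/2})$. For $l^{-1/2}\le\beta\le\beta_0$ define

$$\delta=\delta(\beta)=\max\Big\{l^{-\frac m{2m+k}},\ (\beta^d/l)^{\frac m{2m+dm+k}}\Big\},\qquad r_1=\min\{1,\delta/\beta\},\qquad r_2=\delta^{1/m}.$$

Here $\beta$ will be the accuracy to which the gradient along the leaves is controlled, and $r_1,r_2$ will be the resolutions along and across the leaves. Direct computation gives

$$l\delta^2r_1^dr_2^k=1,\qquad \beta^{1/(m-1)}\le r_2\le r_1,\qquad \delta/r_2\le\beta_0 .\tag{3.2}$$

If $\beta\le\delta$, then $\delta=l^{-m/(2m+k)}$. If $\beta=\beta_0$, then $r_1=r_2=l^{-1/(2m+D)}$.

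## 4 Estimate of the graph regularizer

Partition $X$ into cubes of side $h$, grouped into *blocks* of side $\Lambda h$, where $\Lambda$ is a large constant integer. We use two classical facts. By the Bramble–Hilbert lemma, if $G\in H^j$ with $D/2<j\le m$, then on each block $Q^*$ there is a polynomial $\Pi$ of degree less than $j$ with

$$\max_{Q^*}|G-\Pi|^2\lesssim h^{2j-D}\|G\|^2_{H^j(Q^*)}.\tag{4.1}$$

By Markov's inequality for polynomials, we can choose $\Lambda$ so that the oscillation of $\Pi$ on each small cube is at most $\max_{Q^*}|\Pi|/(4A)$. Both facts also hold for vector valued functions.

**Lemma 4.1.** *If a measure $\mu$ gives each small cube a mass in $[h^D/(2A),2Ah^D]$, then for all $f\in\mathcal H_K$,*

$$\|f\|_{L^2(\mu)}^2+h^{2m}\|f\|_K^2\asymp\|f\|_0^2+h^{2m}\|f\|_K^2 .$$

*Proof.* Apply (4.1) to $f$ with $j=m$. On some small cube of $Q^*$ we have $|\Pi|\geq\frac12\max_{Q^*}|\Pi|$. So the integrals of $\Pi^2$ over $Q^*$, for $\mu$ and for Lebesgue measure, are both of order $h^D\max_{Q^*}|\Pi|^2$. Now sum over the blocks. □

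Define the normalized graph energy $\mathcal E(f)=\hat f^{\mathrm T}L\hat f/(N\sigma^2)$, where $N=qn^2$. Under (A3) we have $E\,\mathcal E(f_\rho)\le\epsilon^2$.

**Proposition 4.2.** *Assume* (A2) *with $\epsilon\geq l^{-m}$, and let $\epsilon+(N/\log^2l)^{-(m-1)/D}\le\beta\le l^{-1/4}$. With confidence at least $1-l^{-3}$,*

$$\|\nabla_s\tilde f\|_0^2\lesssim\mathcal E(f)+\beta^2\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.$$

*Proof.* Choose $h\in[C_1\beta^{1/(m-1)},2C_1\beta^{1/(m-1)}]$ with $1/h$ a multiple of $\Lambda$, and put $n_1=\lceil(C_2/(qh^D))^{1/2}\rceil$. The constants $C_2$ and then $C_1$ will be taken large. Fix a $1/(4A)$-net of the unit sphere of $\mathbb R^d$. Call a set of $n_1$ inputs *good* for a block if, for each small cube $Q$ of the block and each $v$ in the net, it contains a pair satisfying the event in (3.1).

For given $Q$ and $v$, let $U$ count the ordered pairs of this kind among $n_1$ inputs. Then $EU\geq C_2/(2A)$. Disjoint pairs are independent, and a further input falls within $\sigma$ of a given one with probability at most $\epsilon\sqrt q$. Hence

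$$\operatorname{Var}U\le(2+4n_1\epsilon\sqrt q)\,EU\le6\,EU,$$

because $n_1\epsilon\sqrt q\lesssim\epsilon^{1-D/(2m-2)}=o(1)$. By Chebyshev's inequality, for large $C_2$ the set is good with probability at least $1/2$.

The fraction of the $n_1$-subsets of the sample that are good for a given block is a U-statistic with values in $[0,1]$. By Hoeffding's inequality [14], it is below $1/4$ with probability at most $\exp(-\lfloor n/n_1\rfloor/8)$. We have $n/n_1\geq\frac12(C_1^D/C_2)^{1/2}\log l$, and there are at most $l^{2m}$ blocks. So for large $C_1$, with confidence $1-l^{-3}$, the fraction is at least $1/4$ for every block.

Now let $f\in\mathcal H_K$ and $G=(\nabla_s\tilde f)\circ\Psi$, so that $\|G\|_{H^{m-1}}\lesssim\|f\|_K$. For a pair as in (3.1), Taylor's formula for $\tilde f$ gives

$$f(x)-f(x')=G(x)\cdot(s-s')+O(\epsilon\sigma\|f\|_K).$$

Take $\Pi$ from (4.1) with $j=m-1$. Let $|\Pi|$ attain its maximum $a$ over $Q^*$ in the small cube $Q$. Some $v$ in the net satisfies $|\Pi-av|\le a/(2A)$ on $Q$. A pair belonging to $Q$ and $v$ then has $|\Pi(x)\cdot(s-s')|\geq a\sigma/(2A)$. Thus every good set $I$ satisfies

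$$\max_{Q^*}|G|^2\lesssim\sigma^{-2}\sum_{i,j\in I,\ x_i\in Q^*}W(x_i,x_j)(f(x_i)-f(x_j))^2+\epsilon^2\|f\|_K^2+h^{2m-2-D}\|G\|_{H^{m-1}(Q^*)}^2 .$$

Average over the good sets, noting that a given pair lies in a fraction at most $n_1^2/n^2$ of all $n_1$-subsets. Then multiply by $|Q^*|$ and sum over the blocks. Since $h^Dn_1^2\lesssim1/q$, the claim follows. □

## 5 Sample error and the upper bound

### 5.1 Error decomposition

Define positive operators on $\mathcal H_K$ by

$$\langle f,Sf\rangle_K=\|f\|_2^2,\qquad\langle f,S_lf\rangle_K=\frac1l\sum_{i\le l}f(x_i)^2,\qquad\langle f,Bf\rangle_K=\frac{\lambda_1}{n^2}\hat f^{\mathrm T}L\hat f+\lambda_2\|f\|_K^2 .$$

Put $T=S_l+B$ and $P=T^{-1/2}S_lT^{-1/2}$. The operator $P$ has rank at most $l$ and eigenvalues $1\geq p_1\geq p_2\geq\cdots\geq0$.

**Lemma 5.1.** *Let $\|f_\rho\|_K\le1$ and $0<\lambda_2\le1$. Then $\|f_z^{(\nu)}-f_\rho\|_2^2\lesssim1/\lambda_2$. If the inputs satisfy $S\preceq C(S_l+\theta\lambda_2I)$ with $\theta\le1$, then conditionally on them*

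$$E\|f_z^{(\nu)}-f_\rho\|_2^2\lesssim\langle f_\rho,Bf_\rho\rangle_K+\frac1l\sum_{j\le l}(p_j+\theta)p_j^{2\nu-1}.$$

*This holds for every $\nu\geq1$.*

*Proof.* The map from responses to fitted values is symmetric with eigenvalues $p_j$, so it is a contraction. Comparison with $f=0$ in (2.1) therefore gives $\lambda_2\|f_z^{(\nu)}\|_K^2\le1$, which proves the first claim.

For the second, write

$$T^{1/2}f_z^{(\nu)}=P^{\nu-1}T^{-1/2}\,\frac1l\sum_{i\le l}y_iK(x_i,\cdot).$$

This vector has conditional mean $P^\nu T^{1/2}f_\rho$ and covariance at most $P^{2\nu-1}/l$. The hypothesis gives $T^{-1/2}ST^{-1/2}\preceq C(P+\theta I)$, which bounds the variance term. Finally $(I-P^\nu)^2\preceq\nu(I-P)$, so the squared bias is at most $2C\nu\langle f_\rho,Bf_\rho\rangle_K$. □

### 5.2 The upper bound

**Theorem 5.2.** *Let $\beta=\min\{\beta_0,\ \epsilon+(N/\log^2l)^{-(m-1)/D}\}$. Take $\lambda_2=\delta(\beta)^2$. Take $\lambda_1=r_1^2/(q\sigma^2)$ if $\beta<\beta_0$, and $\lambda_1=0$ otherwise. Then*

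$$\sup_{\rho\in\mathcal P(\sigma,q,\epsilon)}E\|f_z^{(\nu)}-f_\rho\|_2^2\lesssim\delta(\beta)^2 .$$

*Proof.* Since $r_1\beta\le\delta$, condition (A3) gives $E\langle f_\rho,Bf_\rho\rangle_K\le2\delta^2$.

Take a grid with $h^D$ a large constant multiple of $(\log l)/l$, and put $\theta=h^{2m}/\delta^2$. Then $h\geq\epsilon^2$, $h^{m-1}\le\beta$ and $\theta\le l^{-c}$. By (A1) and Chernoff's inequality, with confidence $1-l^{-3}$ Lemma 4.1 applies both to $\rho_X$ and to the empirical measure of the labeled inputs. In that case the hypothesis of Lemma 5.1 holds, and

$$\langle f,S_lf\rangle_K\lesssim\|\tilde f\|_0^2+\theta\langle f,Bf\rangle_K .\tag{5.1}$$

If $\beta<\beta_0$, Proposition 4.2 gives, with the same confidence,

$$r_1^2\|\nabla_s\tilde f\|_0^2+\delta^2\|\tilde f\|_K^2\lesssim\langle f,Bf\rangle_K .\tag{5.2}$$

The exceptional events contribute $O(l^{-2})$ to the risk.

For $\tau\geq1$ consider the frequencies with $|\xi_s|\le\tau/r_1$ and $|\xi_t|\le\tau^{1/m}/r_2$. By (3.2) there are $O(l\delta^2\tau^{d_*})$ of them. If the corresponding Fourier coefficients of $\tilde f$ vanish, then (5.2) yields $\|\tilde f\|_0^2\lesssim\tau^{-2}\langle f,Bf\rangle_K$. When $\beta=\beta_0$ the same inequality follows from the term $\delta^2\|f\|_K^2$ alone, because $r_1=r_2$. By (5.1) and the min-max principle,

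$$p_j\lesssim\min\{1,(l\delta^2/j)^{2/d_*}\}+\theta .$$

Hence, by (2.2), $\sum_{j\le l}(p_j+\theta)^{2\nu}\lesssim l\delta^2+l\theta^{2\nu}$. To bound the last term, note that

$$l\delta^2\theta^{-d_*/2}=(\delta/r_1)^dh^{-md-k}\geq\beta^dh^{-md-k}\geq h^{-D}\gtrsim l/\log l .$$

So $l\theta^{2\nu}\lesssim l\delta^2\,\theta^{2\nu-d_*/2}\log l\lesssim l\delta^2$. Lemma 5.1 completes the proof. □

## 6 Lower bounds and the minimax rate

### 6.1 A moment matching lemma

The next lemma shows that a bounded sampling bias can make two slightly different random fields look exactly alike on every sparse sample.

Let $\Gamma$ be a finite graph of maximal degree at most $\Delta_0$, and let $J\geq1$. Let $\mathcal C$ be the family of nonempty connected sets of at most $J$ vertices. A list of vertices, with repetitions allowed, is *sparse* if each connected component of its support carries at most $J$ entries. A law of a field $O=(O_i)_{i\in\Gamma}$ is *local* if, for each $I\subset\Gamma$, the restrictions of $O$ to the components of $I$ are independent.

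Given weights $w_i\in[0,1]$, keep each entry $i$ of a list independently with probability $w_i$. The *record* states which entries were kept and gives $O_i$ for those entries.

**Lemma 6.1.** *There is $\gamma=\gamma(\Delta_0,J)>0$ with the following property. Let $\mathbb P_0,\mathbb P_1$ be local laws whose marginals on each $I\in\mathcal C$ have a likelihood ratio $R_I=d\mathbb P_{0,I}/d\mathbb P_{1,I}$ with $|\log R_I|\le\gamma$. Then, given $O\sim\mathbb P_1$, one can draw weights $w\in[\frac14,\frac12]^\Gamma$ so that, for every sparse list, the law of the record depends on $\mathbb P_0$ but not on $\mathbb P_1$.*

*Proof.* Define functions $b_H$ of $O_H$ recursively by

$$\log R_I=\sum_{H\in\mathcal C,\,H\subset I}b_H,\qquad I\in\mathcal C.$$

Then $|b_H|\le C_J\gamma$. By locality the same identity holds for every $I$ whose components belong to $\mathcal C$.

Let $\Delta=\Delta(\Delta_0,J)$ bound the number of sets of $\mathcal C$ containing a vertex. Let $\mu$ be the uniform measure on $J+1$ distinct points of $[2^{-1/\Delta},1]$. Since Vandermonde matrices are invertible, there is a signed measure $\mu'$ on these points that has total mass zero and the same moments of orders $1,\dots,J$ as $\mu$. For small $\gamma$,

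$$\mu^{\otimes H}+(e^{b_H}-1)\,\mu'^{\otimes H}$$

is a probability measure. Given $O$, draw $(w_i^H)_{i\in H}$ from it, independently for different $H$, and put $w_i=\frac12\prod_{H\ni i}w_i^H$.

Consider a sparse list with support $I$ and multiplicities $n_i$. In the moment $E[\prod_{i\in H}(w_i^H)^{n_i}\mid O]$, the signed term contributes nothing unless $H\subset I$. If $H\subset I$, it multiplies the moment of $\mu^{\otimes H}$ by $e^{b_H}$. Therefore $E[\prod_iw_i^{n_i}\mid O]=aR_I$, where $a$ does not depend on $O$ or $\mathbb P_1$. For bounded $\varphi$ it follows that

$$E\Big[\varphi(O_I)\prod_iw_i^{n_i}\Big]=a\,E_{\mathbb P_0}\varphi(O_I).\tag{6.1}$$

The conditional probability of keeping a given set of entries is a product of factors $w_i$ and $1-w_i$. Expanding it expresses the law of the record through the quantities (6.1) for sublists containing the kept entries. These sublists are again sparse. □

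### 6.2 The hard distributions

For the rest of this section assume that close pairs are rare, in the sense that

$$l^2\sigma^D\le q\le l^{-3D}.\tag{6.2}$$

In particular $\sigma\le l^{-3}$. Labels will take the values $\pm1$. Fix a smooth function $F$ on $\mathbb T$ with $F(t_1)=t_1$ on $[0,\frac12]$, and put $X_0=\{0\le t_1\le\frac12\}$.

From now on $g$ is a scalar function supported in $X_0$ such that $\Phi=t+g\mathbf e_1$ is a foliation. Put

$$f_g=c_0(F(t_1)+g),$$

with $c_0$ so small that $\|f_g\|_K\le1$ and $|f_g|\le\frac12$. The *disc* centered at $x$ is the law of

$$x+\sigma\big(v,\,-(v\cdot\nabla_sg(x))\mathbf e_1\big),\qquad v\text{ uniform on }\{|v|\le\tfrac14\}\subset\mathbb R^d .\tag{6.3}$$

Given $w:X\to[\frac14,\frac12]$, let $\bar w$ be the density of the mixture of discs with mixing measure $w(x)dx$. For fixed $v$, the map (6.3) is a diffeomorphism with Jacobian $1+O(\sigma)$, so $\bar w<1$.

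A random *piece* is the disc at $x$ with probability $w(x)dx$, and the point mass at $x$ with probability $(1-\bar w(x))dx$. The mean of a piece is exactly Lebesgue measure. Let $\rho_X$ be the average of $M=\lceil1/q\rceil$ independent pieces.

**Lemma 6.2.** *Suppose $|\nabla g|\lesssim\beta_0$. With probability $1-o(1)$, uniformly in $g$ and $w$, the distribution given by $\rho_X$ and $f_g$ belongs to $\mathcal P(\sigma,q,\epsilon)$, and pairs of distinct pieces contribute $o(q\sigma^2\epsilon^2)$ to $\iint W|x-x'|^2d\rho_Xd\rho_X$.*

*Proof.* Take a grid of side about $\epsilon^2/4$. Its cubes satisfy $M|Q|\gtrsim l^{2D}$. By Chernoff's inequality, with probability $1-o(1)$ each of them has mass of order $|Q|$ and has at least $cM|Q|$ disc centers in its middle half. This gives (A1).

On the disc (6.3), Taylor's formula shows that $\Phi_1$ differs from its value at the center by

$$-\sigma(v\cdot\nabla_sg)\,\partial_{t_1}g+O(\sigma^2)=O(\sigma\beta_0^2+\sigma^2)=o(\sigma\epsilon).$$

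The same holds for $f_g/c_0$, and the other components of $\Phi$ are constant on the disc. Each disc contained in $Q$ thus contributes at least $cM^{-2}$ to the probability in (3.1), which proves (3.1).

A ball of radius $\sigma$ and mass above $\epsilon\sqrt q$ meets more than $M\epsilon\sqrt q\geq l$ pieces. Their centers lie in one of $O(\sigma^{-D})$ fixed balls of radius $3\sigma$. Since $\sigma^D/(\epsilon\sqrt q)\le\sigma^{D/2}$, the binomial tail bound gives this event probability at most $C\sigma^{-D}(C\sigma^{D/2})^l=o(1)$.

Pairs within a piece contribute $o(q\sigma^2\epsilon^2)$ to the energy. The stated contribution of distinct pieces has expectation $O(\sigma^{D+2})=O(q\sigma^2\epsilon^2/l)$. Markov's inequality gives the last claim, and with it (A3). □

Given $\beta$, tile $X_0$ by boxes $V$ whose sides are powers of two, in $(r_1/8,r_1/4]$ along $s$ and in $(r_2/8,r_2/4]$ along $t$. Let $\psi_V$ be rescaled copies of a fixed smooth bump, supported in the middle half of $V$ and equal to one on its middle quarter. The middle eighth is the *core* of $V$. By (3.2), $\delta\psi_V$ has bounded $C^m$ norm, $|\nabla(\delta\psi_V)|\lesssim\beta_0$, and $l\delta^2|V|\asymp1$.

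**Proposition 6.3.** *For every $u$, and even if $\rho_X$ is known, the minimax risk is at least $c\,\delta(\min\{\epsilon,\beta_0\})^2$.*

*Proof.* Fix a marginal from Lemma 6.2 with $g=0$ and $w=\frac12$. Take $\beta=\min\{\epsilon,\beta_0\}$ and $f_\omega=c_1\delta\sum_V\omega_V\psi_V$ with signs $\omega_V$. If $r_1<1$, then $|\nabla_sf_\omega|\lesssim c_1\epsilon$. If $r_1=1$, use boxes that extend over all of $\mathbb T^d$ and bumps that do not depend on $s$. In both cases (A3) holds for small $c_1$.

By (A1), changing one sign changes the law of the sample by a Kullback–Leibler divergence $O(c_1^2l\delta^2|V|)=O(c_1^2)$. It changes $f_\omega$ by a squared distance of order $c_1^2\delta^2|V|$. Assouad's lemma [24] gives the claim. □

### 6.3 The minimax rate

Put

$$\beta_*=\min\{\beta_0,\ \epsilon+N^{-(m-1)/D}\}.$$

**Proposition 6.4.** *Let $\beta=\beta_*$, and suppose $\beta>\max\{2\epsilon,\delta(\beta)\}$. Then $\mathcal R(l,u)\gtrsim l^{-\eta}\delta(\beta)^2$ for every $\eta>0$. If $\beta=\beta_0$, the factor $l^{-\eta}$ can be omitted.*

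*Proof.* Put $N_1=\beta^{-D/(m-1)}$. The hypothesis gives $r_1=\delta/\beta$, $N\le4N_1$ and $l^{D/(2m+D)}\le N_1\le l$. Fix an integer $J>\max\{2,2/\eta\}$. Choose a power of two $h$ and a number $\delta_1$ with

$$h^D\asymp N_1^{-1-2/J},\qquad\delta_1=\frac{r_1h^{m-1}}{\log^3l}\asymp\frac{\delta\beta^{2/J}}{\log^3l}.$$

Then $h/r_2\le l^{-c}$, $h^{-D}\lesssim l^2$, $\delta_1=o(\delta)$ and $\delta_1^2\gtrsim l^{-\eta}\delta^2$.

*Step 1: the foliation.* Let $\chi_\kappa(x)=\chi(x/h-\kappa)$ be the tensor product cardinal B-splines of degree $m+1$. They form a partition of unity. Take independent uniform signs $\omega_V$ and independent standard Laplace variables $\zeta_\kappa$, and put

$$g=\sum_V\ \sum_{\operatorname{supp}\chi_\kappa\subset V}\Big(\omega_V\delta_1\psi_V(h\kappa)+\frac{h^m}{\log^2l}\,\zeta_\kappa\Big)\chi_\kappa .$$

With probability $1-o(1)$, all $|\zeta_\kappa|\le5\log l$. A derivative of order $j\le m$ of a spline is bounded by $h^{-j}$ times the largest corresponding difference of its coefficients. So on this event the derivatives of $g$ of order $j$ are $O(\delta_1r_2^{-j}+h^{m-j}/\log l)$, and Lemma 6.2 applies. Also $|g|\lesssim\delta_1$, and

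$$g=\omega_V\delta_1(1+o(1))\quad\text{on the core of }V.\tag{6.4}$$

Off this event the data may be defined arbitrarily, at a cost $o(1)$ in total variation.

*Step 2: the weights.* Fix $V$. Let $\Gamma$ consist of its cells of side $h$, two cells being adjacent if the support of some $\chi_\kappa$ meets both. Let $O_i$ be the restriction of $\nabla_sg$ to cell $i$. Let $\mathbb P_0$ be the law of $O$ with $\omega_V$ replaced by zero, and $\mathbb P_1$ its law for a given sign. Both are local.

Let $I\in\mathcal C$, and call $\kappa$ active if the support of $\chi_\kappa$ meets $I$. If some active spline is not supported in $V$, then $I$ is within $O(h)$ of the boundary of $V$. In that case $\psi_V(h\kappa)=0$ for all active $\kappa$, and $R_I=1$.

Otherwise fix an active $\kappa^0$ and subtract $\omega_V\delta_1\psi_V(h\kappa_s^0,h\kappa_t)$ from each active coefficient. On $I$ this changes $g$ by a function of $t$ alone, so it does not change $O_I$. What remains is a shift of boundedly many Laplace variables, each by

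$$O\Big(\frac{\delta_1h}{r_1}\cdot\frac{\log^2l}{h^m}\Big)=O(1/\log l).$$

The logarithm of the Laplace density is Lipschitz, so $|\log R_I|=O(1/\log l)$.

We may therefore draw $w$, constant on cells, by Lemma 6.1, independently in different boxes. Put $w=\frac12$ outside $X_0$. Then $\int|\bar w-w|\lesssim\sigma/h$. Finally draw $\rho_X$ as in Section 6.2, and take $f_\rho=f_g$.

*Step 3: the data.* Each input is generated by choosing one of the $M$ pieces uniformly and drawing a point from it. Generate a test point $x_0$ in the same way. The expected number of pairs of inputs using the same piece is at most $N/2$. The expected number of such triples is at most $N^{3/2}q^{1/2}=o(1)$. So, with probability $1-o(1)$, no piece is used three times, at most $N_1\log l$ pieces are used twice, and $x_0$ uses a piece of its own.

Condition on such a pattern. Given $g$ and $w$, the points from pieces used once are independent and exactly uniform. For the pieces used twice, replace $\bar w$ by $w$. This costs $O(N_1(\log l)\sigma/h)=o(1)$ in total variation. Each such pair now arises as follows. A center $x$ is drawn uniformly and kept with probability $w(x)$. If it is kept, we see two points of the disc determined by $x$ and $\nabla_sg(x)$. Otherwise we see $x$ twice.

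Fix $V$, and replace the mean of the labels at inputs in $V$ by $c_0F(t_1)$. The expected Kullback–Leibler cost is $O(l\delta_1^2|V|)=o(1)$. Condition on the centers and on the variables of all other boxes. The data now depend on $\omega_V$ only through the record of the list of cells of $V$ that contain the centers.

If this list is not sparse, some $J+1$ centers lie within $O(h)$ of each other. This has probability at most

$$C(N_1\log l)^{J+1}h^{DJ}\lesssim(\log l)^{J+1}/N_1=o(1).$$

If the list is sparse, Lemma 6.1 gives the record the same law for both signs. Consequently the laws of the data given $\omega_V=1$ and given $\omega_V=-1$ are within $o(1)$ in total variation, uniformly in $V$.

*Step 4: the risk.* When $x_0$ lies in the core of $V$, use the sign of $\check f(x_0)-c_0F(t_1(x_0))$ to guess $\omega_V$. The cores have total volume of order one. By Step 3, with probability at least $c$ the point $x_0$ lies in a core and the guess is wrong. This remains true after discarding the events, of probability $o(1)$, on which (6.4) fails or $\rho\notin\mathcal P(\sigma,q,\epsilon)$. A wrong guess then forces an error of at least $c_0\delta_1/2$. Hence $\mathcal R(l,u)\gtrsim\delta_1^2$.

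If $\beta=\beta_0$, take instead $g=c_1\delta\sum_V\omega_V\psi_V$ and $w=\frac12$. Now $|V|\le4^{-D}/N_1$, so $V$ contains a center with probability at most $1/8+o(1)$. The change of labels costs $O(c_1)$ in total variation. For small $c_1$ the two laws in Step 3 are therefore within $1/2$, and Step 4 gives $\mathcal R(l,u)\gtrsim\delta^2$. □

**Theorem 6.5.** *Let $m>D/2+2$ be an integer, let $l^{-1/2}\le\epsilon\le l^{-1/4}$, and assume* (2.2) *and* (6.2)*. Choose $\lambda_1,\lambda_2$ as in Theorem* 5.2*. For every $\eta>0$, all large $l$ and all $u\geq0$,*

$$l^{-\eta}\delta(\beta_*)^2\ \lesssim\ \mathcal R(l,u)\ \le\ \sup_{\rho\in\mathcal P(\sigma,q,\epsilon)}E\|f_z^{(\nu)}-f_\rho\|_2^2\ \lesssim\ (\log l)^{4m/D}\delta(\beta_*)^2 .$$

*In the two outer regimes the bounds match up to constants:*

(i) *If $N\le l^{D/(2m+D)}$, and in particular if $u=0$, then $\mathcal R(l,u)\asymp l^{-2m/(2m+D)}$.*

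(ii) *If $N\geq(\log l)^2\max\{\epsilon,l^{-m/(2m+k)}\}^{-D/(m-1)}$, then $\mathcal R(l,u)\asymp\delta(\min\{\epsilon,\beta_0\})^2$. This is also the order of the minimax risk when $\rho_X$ is known.*

*Proof.* The number $\beta$ of Theorem 5.2 is at most $(\log l)^{2m/D}\beta_*$, and $\delta(a\beta)\le a\delta(\beta)$ for $a\geq1$. This gives the upper bound. If $\beta_*\le\max\{2\epsilon,\delta(\beta_*)\}$, then $\delta(\beta_*)\asymp\delta(\min\{\epsilon,\beta_0\})$ and Proposition 6.3 applies. Otherwise Proposition 6.4 applies.

In case (i) we have $\beta=\beta_*=\beta_0$, so neither bound loses a factor. In case (ii) we have $\delta(\beta)\asymp\delta(\min\{\epsilon,\beta_0\})$, and Proposition 6.3 matches Theorem 5.2. □

For $\epsilon\le l^{-m/(2m+k)}$, the quantity $\delta(\beta_*)^2$ has the order (1.1). For curves in two dimensions with $m=4$, the risk falls from $l^{-4/5}$ to $l^{-8/9}$ as $N$ grows from $l^{1/5}$ to $l^{8/27}$, and it is $(lN^{3/2})^{-8/13}$ in between, up to $l^{o(1)}$. For $k=1$, large $D$ and $m$ near $D/2$, the exponent rises from about $1/2$ to about $1$.

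## 7 Learning rates for a fixed distribution

The classes above vary with $l$. We now obtain a separation in which the distribution is fixed before $l$ grows. It holds for the unmodified algorithm in every dimension. The passage to individual rates follows [13, Chapter 3].

We use two published results.

- For every probability measure $\mu$ on $\mathbb T^k$, the $i$-th eigenvalue of the form $\int f^2d\mu$ on $H^m(\mathbb T^k)$ is at most $Ci^{-2m/k}$. This follows from the entropy bound for Sobolev balls in the uniform norm [4].
- For every marginal, $S\preceq4(S_l+\lambda I)$ with confidence $1-l^{-3}$ when $\lambda\geq C(\log l)/l$ [22].

**Theorem 7.1.** *There is a family $\mathcal Q$ of distributions with the following properties. Each member is concentrated on countably many leaves of a foliation, and its regression function is constant on leaves, with $\|f_\rho\|_K\le1$.*

(i) *With $\sigma,\lambda_1,\lambda_2$ depending only on $l$, every $\rho\in\mathcal Q$ satisfies $E\|f_z-f_\rho\|_2^2\lesssim l^{-2m/(2m+k)}$ for all $l\geq l_0(\rho)$ and all $u\geq l^C$.*

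(ii) *For every sequence $\check f_l$ of supervised estimators, some $\rho\in\mathcal Q$ satisfies $E\|\check f_l-f_\rho\|_2^2\geq l^{-2m/(2m+D)}/\log l$ for infinitely many $l$.*

*Proof.* Put $h_1=\frac12$, $h_{j+1}=h_j^{4(2m+D)}$, $l_j=h_j^{-(2m+D)}$ and $M_j=l_j^3$. At level $j$, tile $X_0$ by cubes $V$ of side $h_j$, with bumps $\psi_V$ and independent uniform signs $\omega_V$. For a small constant $c_1$ let

$$g=c_1\sum_jj^{-2}h_j^m\sum_{V\text{ of level }j}\omega_V\psi_V,\qquad f_\rho=f_g=c_0F\circ\Phi_1 .$$

The last equality holds because $\Psi$ maps $X_0$ onto itself.

Choose a point $\tau$ uniformly and independently in each grid cube of side $1/M_j$ in $\mathbb T^k$. Give the leaf $\{\Phi=\tau\}$ the measure $M_j^{-k}\det D\Psi^{-1}(s,\tau)\,ds$. The sum of these measures has mean equal to Lebesgue measure, and its total mass is $1+O(1/M_j)$. Let $\rho_j$ be its normalization, and put $\rho_X=\sum_ja_j\rho_j$ with $a_j=6/(\pi j)^2$.

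Let $\sigma_j=M_j^{-k-4}$. Only pairs of distinct leaves contribute to the energy in (A3), and these leaves are independent given $g$. So the expected energy at bandwidth $\sigma_j$ is $O(\sigma_j^{D+2})$. By the Borel–Cantelli lemma, almost surely the energy is at most $M_j\sigma_j^{D+2}$ for all large $j$. Let $\mathcal Q$ be the set of realizations with this property.

(i) Put $\epsilon=l^{-m}$, and take the least $j$ with $M_j\geq\epsilon^{-3}$, so that $M_j\le l^C$. Let $\sigma=\sigma_j$ and $q=a_j^2\sigma^dM_j^{-k}$. Pairs on a common leaf of level $j$ give (3.1). Balls of radius $\sigma$ have mass $O(\sigma^d)=o(\epsilon\sqrt q)$, and $M_j\sigma^D\le q\epsilon^2$. Thus (A2) and (A3) hold, and Proposition 4.2 applies with $\beta=2\epsilon$ once $u\geq l^C$.

Take $\delta=l^{-m/(2m+k)}$, $\lambda_2=\delta^2$ and $\lambda_1=\delta^2/(q\sigma^2\epsilon^2)$. Then $E\langle f_\rho,Bf_\rho\rangle_K\le2\delta^2$. On the event of Proposition 4.2, any $f$ with $\langle f,Bf\rangle_K\le\delta^2$ has $\|f\|_K\le1$ and $\|\nabla_s\tilde f\|_0\lesssim\epsilon$. Its leaf average $\bar f(t)=\int\tilde f(s,t)ds$ is bounded in $H^m(\mathbb T^k)$. The Poincaré and Gagliardo–Nirenberg inequalities give

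$$\|\tilde f-\bar f\|_\infty\lesssim\epsilon^{1-D/(2m)}\le l^{-2}.$$

Apply the eigenvalue bound to the empirical measure of $\Phi(x_1),\dots,\Phi(x_l)$. This gives $p_i\lesssim\min\{1,\delta^{-2}i^{-2m/k}\}+l^{-3}$, and so $\sum_{i\le l}p_i\lesssim\delta^{-k/m}=l\delta^2$. Lemma 5.1 with $\nu=\theta=1$ proves (i).

(ii) Let $l=l_j$, and draw a test point $x_0$ from $\rho_j$. For a realization $\rho$, let $Y_j\in[0,1]$ be the probability that $|\check f_l(x_0)-f_\rho(x_0)|\geq c_0c_1j^{-2}h_j^m$. We claim that $EY_j\geq c$ for large $j$.

Average over the leaves of levels $i\geq j$. Two of the $l+1$ points share such a leaf with probability $O(l^2/M_j)$, and the normalizations change their joint law by a factor $1+O(l/M_j)$. So, at a cost $o(1)$ in total variation, each $\rho_i$ with $i\geq j$ may be replaced by Lebesgue measure.

The leaves of lower levels meet a fraction $O((M_{j-1}h_j)^k)=o(1)$ of the cubes of level $j$. Whether they meet $V$ does not depend on $\omega_V$, since $\Psi(V)$ does not. If they miss $V$, changing $\omega_V$ leaves the marginal unchanged. It changes the law of the sample by a divergence $O(lj^{-4}h_j^{2m+D})=o(1)$, and it changes $f_\rho$ on the core of $V$ by $2c_0c_1j^{-2}h_j^m$. This proves the claim.

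By Fatou's lemma, $E\limsup_jY_j\geq c$. Hence some $\rho\in\mathcal Q$ has $Y_j\geq c/2$ infinitely often. For these $j$ its risk is at least $c\,j^{-6}h_j^{2m}$. Since $j\asymp\log\log l_j$, this proves (ii). □

Some limits of these results should be stated. The bandwidth must be small, whereas it is fixed in [7], and the tuning in Theorem 5.2 uses the parameters of the class. In the middle regime we have determined the exponent, but not the factor $l^{o(1)}$. The lower bound there uses mixtures of small discs and points, and we do not claim that it holds for the Swiss rolls of Example 3.2 alone. Nor have we shown that refitting is necessary when $d+k/m\geq4$.
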